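# Does Every Step Improve the k-step Spatial Sign Covariance Matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract** The k-step Sign Covariance Matrix (SCM) connects the SCM, $k=0$, to Tyler's M-estimator, $k=\infty$. We ask whether one more step always gives better eigenvectors, for elliptical data with known center. Asymptotically it does: in every dimension and at every non-spherical scatter matrix, each step strictly increases the efficiency. In finite samples, under squared sine loss, this ordering fails. For sample size $n$ larger than the dimension, the first eigenvector of the SCM is admissible among estimators based on spatial signs. For bivariate data and $n\ge5$, it is the only admissible member of the family, so that Tyler's eigenvector is inadmissible. For nearly spherical bivariate distributions we also obtain the number of steps that is best to second order, and it is always finite.

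**Keywords** Admissibility · Asymptotic efficiency · Principal components · Spatial signs · Tyler's M-estimator

## 1 Introduction

Let $X_1,\dots,X_n$, with $n>p\ge2$, be a random sample from an elliptical density on $\mathbb R^p$ with scatter matrix $\Sigma$. The center is known and placed at the origin. The spatial signs $X_i/\|X_i\|$ then have density
$$\det(\Sigma)^{-1/2}(u^\top\Sigma^{-1}u)^{-p/2}\tag{1}$$
with respect to the uniform law on the sphere (Tyler 1987b). Starting from $\hat\Sigma_{-1}=I_p$, put
$$\hat\Sigma_k=\frac pn\sum_{i=1}^n\frac{X_iX_i^\top}{X_i^\top\hat\Sigma_{k-1}^{-1}X_i},\qquad k\ge0.\tag{2}$$
Up to scale, $\hat\Sigma_0$ is the *Sign Covariance Matrix* (SCM) and $\hat\Sigma_k$ is the *k-step SCM* of Croux, Dehon and Yadine (2010).

Almost surely the sample is in general position, meaning that any $p$ observations are linearly independent. The sequence (2) then converges, up to scale, to Tyler's M-estimator $\hat\Sigma_\infty$. Again up to scale, this is the unique fixed point of (2), it is equivariant under linear maps, and it is continuous in the sample (Tyler 1987a, Kent and Tyler 1988, Dümbgen et al 2015).

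All members of the family estimate the eigenvectors of $\Sigma$ consistently, and the purpose of the steps is to gain efficiency. Croux et al (2010) computed the asymptotic efficiency for $p=2$, and their curves rise with $k$. For general $p$, Magyar and Tyler (2014) proved that the SCM is *asymptotically inadmissible*, being dominated by $\hat\Sigma_\infty$, and found the same ranking in small-sample simulations. Their proof uses that $\hat\Sigma_\infty$ is the maximum likelihood estimator for (1), so it cannot compare two finite values of $k$. Moreover, three rows of Table 1 in Croux et al (2010) decrease slightly with $k$. This raises the question whether every step really helps. To our knowledge it has not been studied.

Our first result is that every step helps asymptotically, in any dimension. The limiting variances are strictly ordered, with $k=\infty$ best.

Our second result is that admissibility for fixed $n$ points the other way. For the first eigenvector under squared sine loss, no estimator based on signs dominates the SCM. If $p=2$ and $n\ge5$, every other member of the family, including Tyler's, is dominated. Our third result locates, for $p=2$, the point near sphericity at which a further step stops paying off.

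Section 2 deals with asymptotic efficiency, Section 3 with admissibility, and Section 4 with the best number of steps. Section 5 lists limitations. The proofs are in the Appendix.

## 2 Asymptotic efficiencies

By orthogonal equivariance we take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Since only signs matter, we may compute as if $Y=\Sigma^{-1/2}X$ were standard normal. By symmetry, the population version of (2) is a diagonal matrix $\Sigma_k=\operatorname{diag}(\lambda_{k,1},\dots,\lambda_{k,p})$. Put
$$a_{k,l}=\frac{\lambda_l}{\lambda_{k-1,l}},\qquad Q_k=\sum_l a_{k,l}Y_l^2,\qquad L_k(t)=\prod_l(1+2ta_{k,l})^{-1/2}.$$
Writing $1/Q_k=\int_0^\infty e^{-tQ_k}dt$ gives
$$\frac1{a_{k+1,l}}=\frac{\lambda_{k,l}}{\lambda_l}=pE\left[\frac{Y_l^2}{Q_k}\right]=p\int_0^\infty\frac{L_k(t)}{1+2ta_{k,l}}\,dt.\tag{3}$$
This representation, and the one-step inequality behind the next lemma, are known from Dürre et al (2016).

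**Lemma 1** *If $\lambda_l=\lambda_m$, then $a_{k,l}=a_{k,m}$. If $\lambda_l>\lambda_m$, then for all $k\ge0$*
$$\frac{a_{k,l}}{a_{k,m}}>\frac{a_{k+1,l}}{a_{k+1,m}}>1,$$
*and hence $\lambda_{k,l}>\lambda_{k,m}$. As $k\to\infty$, the $a_{k,l}$ have a common positive limit.*

### 2.1 Asymptotic variance

The first two derivatives of $V\mapsto xx^\top/(x^\top V^{-1}x)$ are locally bounded, uniformly in $x$. By Taylor expansion and induction, $\hat\Sigma_k$ is therefore asymptotically linear.

Take any two distinct eigenvalues and label them $\lambda_1>\lambda_2$. As in Croux et al (2010), sign symmetry shows that the influence function of the $(1,2)$ element satisfies
$$IF_k=p\sqrt{\lambda_1\lambda_2}\,\frac{Y_1Y_2}{Q_k}+c_kIF_{k-1},\qquad c_k=2p\,a_{k,1}a_{k,2}E\left[\frac{Y_1^2Y_2^2}{Q_k^2}\right],\tag{4}$$
with $IF_{-1}=0$. Define
$$ASV_k=\frac{E[IF_k^2]}{(\lambda_{k,1}-\lambda_{k,2})^2},\qquad \mathrm{Eff}_k=\frac{\lambda_1\lambda_2/(\lambda_1-\lambda_2)^2}{ASV_k}.$$
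If $\lambda_1$ is simple, $ASV_k$ is the asymptotic variance of the second coordinate of the corresponding estimated eigenvector (Croux and Haesbroeck 2000). Different coordinates are asymptotically uncorrelated, again by sign symmetry. The numerator of $\mathrm{Eff}_k$ is the same variance for the sample covariance matrix at the normal model.

### 2.2 Monotonicity

Let $e_k=E[Y_1^2Y_2^2/Q_k]$ and $q_k=Y_1Y_2/(e_kQ_k)$. The standardized influence function of the k-step eigenvector turns out to be a convex combination of $q_0,\dots,q_k$. To compare two such combinations we need their cross moments.

**Lemma 2** *For $0\le j<k$ we have $E[q_jq_k]>E[q_k^2]$.*

**Proposition 1** *For every $p\ge2$, every $\Sigma$, and every pair of distinct eigenvalues of $\Sigma$,*
$$\mathrm{Eff}_0<\mathrm{Eff}_1<\mathrm{Eff}_2<\cdots,\qquad\lim_{k\to\infty}\mathrm{Eff}_k=\frac p{p+2}.$$

The limit is the efficiency of Tyler's estimator. For any simple eigenvalue, each step thus reduces the asymptotic variance of the estimated eigenvector in every direction orthogonal to the true one.

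## 3 Admissibility

We now fix $n$. Let $\Sigma$ range over the scatter matrices with a simple largest eigenvalue, and let $v$ be the corresponding unit eigenvector. The risk of an estimator $\hat v$ is the mean squared sine of its angle with $v$,
$$R(\hat v,\Sigma)=E_\Sigma[1-(\hat v^\top v)^2].$$
A *sign estimator* is a possibly randomized function of the spatial signs. Its risk is the same for all elliptical families. We call it *admissible* if no sign estimator has a risk that is nowhere larger and somewhere smaller.

Write $\hat v_k$ for the first eigenvector of $\hat\Sigma_k$, with ties broken uniformly at random, and $\Sigma_\gamma=\operatorname{diag}(1,\gamma,\dots,\gamma)$ for $0<\gamma<1$.

**Proposition 2** *Let $n>p\ge2$. Then $\hat v_0$ is admissible. Moreover, for each $1\le k\le\infty$ there is a $\gamma_0<1$, depending on $n,p,k$, such that*
$$R(\hat v_0,\Sigma_\gamma)<R(\hat v_k,\Sigma_\gamma)\qquad\text{for }\gamma_0<\gamma<1.$$

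The domination found by Magyar and Tyler (2014) therefore holds at no finite sample size for this risk. The proof follows the classical argument for locally best invariant tests.

In the bivariate case much more is true.

**Proposition 3** *Let $p=2$, $n\ge5$ and $1\le k\le\infty$. There is a set $\Omega$ of sign configurations such that the estimator*
$$\tilde v=\begin{cases}\hat v_0&\text{on }\Omega,\\ \hat v_k&\text{elsewhere}\end{cases}$$
*satisfies $R(\tilde v,\Sigma)<R(\hat v_k,\Sigma)$ for every non-spherical $\Sigma$. Hence $\hat v_0$ is the only admissible estimator among $\hat v_0,\hat v_1,\dots,\hat v_\infty$.*

On $\Omega$, undoing the steps lowers the conditional risk whatever the eigenvalues are. Improving an estimator conditionally, for all values of a nuisance parameter at once, is the approach of Stein (1964) and Brewster and Zidek (1974). The work here lies in showing that such samples exist.

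For $p=2$, represent the sign $(\cos\phi_j,\sin\phi_j)$ by $\zeta_j=e^{2i\phi_j}$. Under $\Sigma_\gamma$, density (1) becomes the wrapped Cauchy density
$$\frac{1-r^2}{|1-r\zeta|^2},\qquad r=\frac{1-\sqrt\gamma}{1+\sqrt\gamma},\tag{5}$$
see Kent and Tyler (1988). Propositions 2 and 3 thus have a consequence for circular data. In the wrapped Cauchy model with unknown concentration, cosine loss and $n\ge5$, the sample mean direction is admissible and the maximum likelihood estimator of the direction is not.

## 4 The best number of steps

Proposition 1 fixes $\gamma$ and lets $n$ grow, while Proposition 2 fixes $n$ and lets $\gamma$ tend to one. For $p=2$ the transition occurs when $r$ in (5) is of order $n^{-1/2}$. This is one of the weak identifiability regimes in which Paindaveine et al (2020) studied sign tests. Below, $I_\nu$ denotes the modified Bessel function.

**Proposition 4** *Let $p=2$, fix $\tau>0$, and let $\gamma$ depend on $n$ through $r=\tau/\sqrt n$. For $0\le k\le\infty$,*
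$$\lim_{n\to\infty}n\{R(\hat v_k,\Sigma_\gamma)-R(\hat v_0,\Sigma_\gamma)\}=A\,b_k(b_k-2\beta),$$
*where $b_\infty=1$ and, with $x=\tau^2/2$,*
$$b_k=1-\frac{k+1}{2^{k+1}-1},\qquad\beta=\frac{2I_1(x)}{I_0(x)+I_1(x)},\qquad A=\frac{\sqrt\pi}{16}\,\tau e^{-x}\{I_0(x)+I_1(x)\}.$$

The limit is smallest for the $k$ whose $b_k$ is nearest to $\beta$. The numbers $b_k=0,\frac13,\frac47,\frac{11}{15},\dots$ increase to 1. The ratio $I_1/I_0$ increases strictly from 0 to 1, and so does $\beta$. Hence *every finite $k$ is best on some interval of $\tau$, and $k=\infty$ is never best*. Table 1 gives the first intervals.

**Table 1** Number of steps minimizing the limit in Proposition 4 (rounded endpoints).

| $\tau^2=nr^2$ | 0 to 0.37 | 0.37 to 1.22 | 1.22 to 2.22 | 2.22 to 3.45 |
|---|---|---|---|---|
| best $k$ | 0 | 1 | 2 | 3 |

Tyler's estimator overtakes the SCM at $\beta=1/2$, that is at $nr^2\approx1.415$. For $\gamma=0.7$ this gives $n\approx179$. In the simulation of Croux et al (2010) with this $\gamma$, the SCM is slightly ahead for $n=20,50,100$, and the two are tied for $n=200$. This agreement is only indicative, since they use the squared angle as loss and their differences are below their stated bound on the standard errors.

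## 5 Conclusion

For a fixed non-spherical model, every step of (2) lowers the asymptotic variance of the eigenvectors. For a fixed sample size, however, the first eigenvector of the SCM cannot be uniformly improved by a sign estimator. In the bivariate case with $n\ge5$, all its iterates can.

These results have limitations. Propositions 3 and 4 are bivariate, and we have not settled the admissibility of $\hat v_k$, $k\ge1$, for $p\ge3$ or for $n=3,4$. The center is assumed known, and the finite-sample statements concern one loss function. Proposition 2 does not cover competitors that use the lengths $\|X_i\|$. Finally, the gain in Proposition 3 may be very small, and that in Proposition 4 is of order $1/n$, with a best $k$ that depends on the unknown $\gamma$. Neither is an argument against iterating when the eigenvalues are well separated.

## Appendix

Throughout, $E_0$ denotes expectation under uniformly distributed signs.

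**Proof of Lemma 1.** For $t>0$, the function $1/(1+2ta)$ is strictly decreasing in $a$, and $a/(1+2ta)$ is strictly increasing. The equalities and inequalities follow from (3) by induction, starting from $a_{0,l}=\lambda_l$.

Since $E[Y_l^2/\|Y\|^2]=1/p$, each $a_{k+1,l}$ lies between $\min_m a_{k,m}$ and $\max_m a_{k,m}$. So the maximum converges to a positive limit, and the ratios converge by monotonicity. The limit vector is a fixed point of (3). As (3) strictly reduces any ratio larger than one, its coordinates are equal. □

**Proof of Lemma 2.** Let $E^*[\,\cdot\,]=E[Y_1^2Y_2^2\,\cdot\,]$ and $\varphi=Q_k/Q_j$. The claim is equivalent to
$$\frac{E^*[\varphi Q_k^{-2}]}{E^*[Q_k^{-2}]}>\frac{E^*[\varphi Q_k^{-1}]}{E^*[Q_k^{-1}]}.\tag{6}$$
Put $K(t)=E^*[e^{-tQ_k}]$, $\rho_l=a_{j,l}/a_{k,l}$ and $g_l(t)=a_{k,l}/(1+2ta_{k,l})$. The substitution $Y_l\to Y_l/\sqrt{1+2ta_{k,l}}$ gives $E^*[\varphi e^{-tQ_k}]=K(t)m(t)$, where
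$$m(t)=E^*\left[\frac1{\sum_l\pi_l(t)\rho_l}\right],\qquad\pi_l(t)=\frac{g_l(t)Y_l^2}{\sum_i g_i(t)Y_i^2}.$$
Since $g_l'=-2g_l^2$,
$$\frac d{dt}\sum_l\pi_l\rho_l=-\sum_{l,i}\pi_l\pi_i(\rho_l-\rho_i)(g_l-g_i).$$
By Lemma 1, both $\rho_l$ and $g_l$ are ordered exactly as the $\lambda_l$, which are not all equal. The derivative is thus almost surely negative, and $m$ is strictly increasing.

Using $Q_k^{-s}=\int_0^\infty t^{s-1}e^{-tQ_k}dt$ for $s=1,2$, inequality (6) reads
$$\frac{\int tK(t)m(t)\,dt}{\int tK(t)\,dt}>\frac{\int K(t)m(t)\,dt}{\int K(t)\,dt}.$$
The integrals are finite because $m$ is bounded and $K(t)=O(t^{-2-p/2})$. The inequality holds because the strictly increasing functions $t$ and $m(t)$ have positive covariance under the density proportional to $K$. □

**Proof of Proposition 1.** With $K(t)=L_k(t)/\{(1+2ta_{k,1})(1+2ta_{k,2})\}$ as above, we have $e_k=\int K$ and $c_k=2pa_{k,1}a_{k,2}\int tK$. Then (3) gives $\lambda_{k,l}/\lambda_l=pe_k+c_k/a_{k,l}$ for $l=1,2$. The gaps $\Delta_k=\lambda_{k,1}-\lambda_{k,2}$ therefore satisfy
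$$\Delta_k=pe_k(\lambda_1-\lambda_2)+c_k\Delta_{k-1},\qquad\Delta_{-1}=0.\tag{7}$$
Set $h_k=(\lambda_1-\lambda_2)IF_k/(\sqrt{\lambda_1\lambda_2}\,\Delta_k)$, so that $\mathrm{Eff}_k=1/E[h_k^2]$. By (4) and (7), $h_0=q_0$ and, for $k\ge1$,
$$h_k=\theta_kq_k+(1-\theta_k)h_{k-1},\qquad\theta_k=\frac{pe_k(\lambda_1-\lambda_2)}{\Delta_k}\in(0,1).\tag{8}$$
Thus $h_{k-1}$ is a convex combination of $q_0,\dots,q_{k-1}$, and Lemma 2 yields $E[(h_{k-1}-q_k)q_k]>0$. It follows that
$$s\mapsto E[\{q_k+s(h_{k-1}-q_k)\}^2]$$
is strictly increasing on $[0,1]$. Comparing $s=1-\theta_k$ with $s=1$ gives $E[h_k^2]<E[h_{k-1}^2]$.

By Lemma 1 and $E[Y_1^2Y_2^2/\|Y\|^2]=1/(p+2)$, we have $\theta_k\to p/(p+2)$, and $q_k$ tends uniformly to $q_\infty=(p+2)Y_1Y_2/\|Y\|^2$. By (8), $h_k$ has the same limit. Finally, $E[q_\infty^2]=(p+2)/p$. □

**Proof of Proposition 2.** *Admissibility.* Take $\Sigma^{-1}=I_p-tvv^\top$ with $t=1-\gamma$. By (1), the joint density of the signs is
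$$1+\frac{nt}2\,v^\top(\hat\Sigma_0-I_p)v+O(t^2),$$
uniformly in $v$ and in the sample. For $v$ uniform on the sphere and $B$ symmetric with trace zero, the mean of $(\hat v^\top v)^2\,v^\top Bv$ is $2\hat v^\top B\hat v/\{p(p+2)\}$. So the risk of any sign estimator, averaged over $v$, equals
$$1-\frac1p-\frac{nt}{p(p+2)}E_0[\hat v^\top\hat\Sigma_0\hat v-1]+O(t^2).\tag{9}$$
The eigenvalues of $\hat\Sigma_0$ are almost surely distinct, since their discriminant is a nonzero analytic function of the signs. Hence either $\hat v=\pm\hat v_0$ almost surely, and the risks coincide, or (9) is strictly larger for $\hat v$ than for $\hat v_0$ for all small $t$. This proves admissibility.

*Comparison with $\hat v_k$.* By equivariance, the risk of $\hat v_k$ equals its average over $v$. By (9) and continuity, it suffices to find one sample in general position at which $\hat v_k$ and $\hat v_0$ are uniquely defined, distinct axes.

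Take $x_1,\dots,x_n$ in general position, with $x_1=(0,1,0,\dots,0)^\top$ and $x_{i1}\ne0$ for $i\ge2$. Rotate the sample slightly in the first coordinate plane, so that $x_{11}=\eta>0$. Then apply $D=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$.

As $\varepsilon\to0$, the matrix $D^{-1}\hat\Sigma_kD^{-1}$ converges, up to scale, to a matrix $V_k$. Here $V_\infty$ is Tyler's estimator of the $x_i$, and for finite $k$
$$V_k=\sum_i\omega_{k,i}x_ix_i^\top,\qquad\omega_{0,i}=x_{i1}^{-2},\qquad\omega_{k+1,i}=\frac1{x_i^\top V_k^{-1}x_i}=\min_{y^\top x_i=1}y^\top V_ky.$$
For small $\varepsilon$ the largest eigenvalue of $\hat\Sigma_k$ is simple. The ratio of the second to the first coordinate of $\hat v_k$ is $\varepsilon s_k+o(\varepsilon)$, with $s_k=V_{k,12}/V_{k,11}$.

Now let $\eta\to0$. Clearly $\eta s_0\to1/n$, while $\eta s_\infty\to0$ by equivariance. Let $1\le k<\infty$. The leverages $\omega_{k,i}/\omega_{k+1,i}$ lie in $(0,1]$ and sum to $p$, and likewise at step 0. So the weights increase with $k$, and
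$$V_{k,11}\ge V_{1,11}=\sum_i\frac{\omega_{1,i}}{\omega_{0,i}}\ge\frac{n^2}p.$$
Taking $y\perp x_1$ in the minimum shows inductively that $\omega_{k,i}=O(1)$ for $i\ge2$. Taking $y=x_1$ then gives $\omega_{k,1}=\eta^{-2}+O(1)$. Thus $\eta V_{k,12}\to1$, and $\limsup\eta s_k\le p/n^2<1/n$. So $s_k\ne s_0$ for small $\eta$. □

**Bivariate notation.** Put $Z_m=n^{-1}\sum_j\zeta_j^m$. Write
$$\hat\Sigma_k\propto\begin{pmatrix}1+\operatorname{Re}w_k&\operatorname{Im}w_k\\ \operatorname{Im}w_k&1-\operatorname{Re}w_k\end{pmatrix},\qquad|w_k|<1.$$
Then (2) becomes $w_{-1}=0$ and $w_k=\Phi(w_{k-1})$, where
$$\Phi(w)=\frac{\sum_j\zeta_j/\{1-\operatorname{Re}(\bar w\zeta_j)\}}{\sum_j1/\{1-\operatorname{Re}(\bar w\zeta_j)\}}.\tag{10}$$
For distinct $\zeta_j$, the unique fixed point of $\Phi$ in the open disc is $w_\infty$. We have $\Phi(0)=Z_1$. If $Z_1=0$, the derivative of $\Phi$ at 0 is the real-linear map
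$$\Lambda w=(w+Z_2\bar w)/2.$$

The axis $\hat v_k$ corresponds to $\xi_k=w_k/|w_k|$, and its loss under $\Sigma_\gamma$ is $(1-\operatorname{Re}\xi_k)/2$. Let $\xi$ be any rotation equivariant estimator. Write its risk using (5), replace $\zeta$ by $e^{-i\theta}\zeta$, and average over $\theta$. This gives
$$R(\xi,\Sigma_\gamma)=\tfrac12-\tfrac12(1-r^2)^nE_0[\operatorname{Re}(\bar\xi N_r)],\tag{11}$$
where
$$N_r=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{i\theta}\,d\theta}{\prod_j|1-r\zeta_je^{-i\theta}|^2}=\sum_{m\ge0}H_{m+1}\bar H_m\,r^{2m+1}.\tag{12}$$
The $H_m$ are defined by $1/f(x)=\sum_mH_mx^m$, with $f(x)=\prod_j(1-\zeta_jx)$. In particular $H_0=1$, $H_1=nZ_1$ and $2H_2=H_1^2+nZ_2$.

**Proof of Proposition 3.** Let $\Omega$ be the set of configurations of distinct points with $w_0w_k\neq0$ and
$$\operatorname{Re}\{(\bar\xi_0-\bar\xi_k)N_r\}>0\qquad\text{for all }0<r<1.\tag{13}$$
It is rotation invariant, and it is a countable intersection of open sets. By (11) it suffices to show that $\Omega$ has positive measure.

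*Step 1: a base configuration.* We construct $\zeta^*$ with three properties:

- all $H_m^*$ are real and nonnegative, with $H_1^*=0$ and $H_2^*,H_3^*>0$;
- the value 1 occurs among the $\zeta_j^*$ strictly more often than any other value;
- some $\zeta_j^*$ is not real.

If $n\ne6$, write $n=2a+3b$ with integers $a,b\ge1$, and take $f(x)=(1-x^2)^a(1-x^3)^b$. The three properties are immediate.

If $n=6$, take $f(x)=(1-x)^2(1+\frac32x+x^2)(1+\frac12x+x^2)$. Its roots lie on the unit circle, and only 1 is repeated. The values $H_0^*,\dots,H_4^*$ are $1,0,\frac14,\frac32,\frac5{16}$. Furthermore,
$$\frac{x^2}{f(x)}=\frac{4/35}{(1-x)^2}+\frac{2/7}{1+\frac32x+x^2}-\frac{2/5}{1+\frac12x+x^2}.$$
The coefficients of $(1-2x\cos\psi+x^2)^{-1}$ are bounded by $1/|\sin\psi|$. Hence, for $m\ge5$,
$$H_m^*\ge\frac{4(m+3)}{35}-\frac8{7\sqrt7}-\frac8{5\sqrt{15}}>0.$$

In both cases $Z_1^*=0$ and $0<Z_2^*<1$.

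*Step 2: the estimators near $\zeta^*$.* Put $\zeta_j=\zeta_j^*e^{i\delta y_j}$, with $\delta>0$ and $y\in\mathbb R^n$. Then $Z_1=\delta z+O(\delta^2)$, where $z=(i/n)\sum_j\zeta_j^*y_j$. The map $y\mapsto z$ is onto $\mathbb C$. So there is a closed ball $B\subset\mathbb R^n$ of positive radius on which the $y_j$ are pairwise distinct and $\operatorname{Re}z<0<\operatorname{Im}z$. For $y\in B$ and small $\delta$, the $\zeta_j$ are distinct.

At $\zeta^*$, the map $\Lambda$ multiplies real parts by $\ell_+$ and imaginary parts by $\ell_-$, where $\ell_\pm=(1\pm Z_2^*)/2$ and $0<\ell_-<\ell_+<1$. Uniformly on $B$,
$$w_k=\delta\Big(\sum_{j=0}^k\ell_+^j\Big)\operatorname{Re}z+i\delta\Big(\sum_{j=0}^k\ell_-^j\Big)\operatorname{Im}z+O(\delta^2).$$
This follows by induction for finite $k$, and from the implicit function theorem for $k=\infty$.

If $\delta\to0$ and $y$ converges in $B$, we get $\xi_0\to e^{i\alpha_0}$ and $\xi_k\to e^{i\alpha_k}$, with $\pi/2<\alpha_0<\alpha_k<\pi$. The limit $d$ of $\xi_0-\xi_k$ therefore satisfies
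$$\operatorname{Re}d>0,\qquad\operatorname{Re}(\bar d\,e^{i\alpha_0})>0.\tag{14}$$

*Step 3: uniformity in $r$.* We claim that (13) holds for all $y\in B$ once $\delta$ is small, which completes the proof. Otherwise the inequality fails along a sequence with $\delta\to0$, $y$ convergent, and $r\to r_*\in[0,1]$. There are three cases.

If $0<r_*<1$, then $N_r\to N_{r_*}(\zeta^*)$. By (12) and Step 1, this limit is real and positive.

If $r_*=0$, the term $H_2\bar H_1r^3$ in (12) is $o(r|H_1|)$. Therefore
$$N_r=r|H_1|\{e^{i\alpha_0}+o(1)\}+r^5\{H_2^*H_3^*+o(1)\}.$$

If $r_*=1$, put $\varepsilon=1-r$, so that $|1-r\zeta_je^{-i\theta}|^2=\varepsilon^2+r|\zeta_j-e^{i\theta}|^2$. Consider a small fixed arc around a value occurring $\mu$ times in $\zeta^*$. The integral of $\prod_j|1-r\zeta_je^{-i\theta}|^{-2}$ over this arc has exact order
$$\varepsilon^{-1}(\varepsilon+\delta)^{2-2\mu}.$$
For the lower bound, integrate within distance $\varepsilon$ of one of the $\mu$ points. For the upper bound, note that these points are separated by a constant times $\delta$. All their factors except that of the point nearest to $e^{i\theta}$ are thus $O((\varepsilon+\delta)^{-2})$, and a single factor has integral $O(1/\varepsilon)$. Outside the arcs the integrand is bounded. Since the value 1 has the strictly largest multiplicity, the normalized integrand concentrates at $\theta=0$, and $N_r/|N_r|\to1$.

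In each case (14) shows that the inequality in (13) eventually holds along the sequence, a contradiction. □

**Proof of Proposition 4.** Put $G=|Z_1|+|Z_2|+|Z_3|+n^{-1/2}$ and $y=\operatorname{Im}(Z_2\bar\xi_0^{\,2})$. The constants in the $O$ terms depend on $\tau$ only.

*The estimators.* For $|w|\le1/2$, the numerator of (10), divided by $n$, is
$$Z_1+\Lambda w+\tfrac14(\bar w^2Z_3+2|w|^2Z_1+w^2\bar Z_1)+O(|w|^3).$$
The denominator, divided by $n$, is $1+O(|w||Z_1|+|w|^2)$. So for $G$ below a small constant and $|w|\le4|Z_1|$,
$$\Phi(w)=Z_1+\Lambda w+O(|Z_1|G^2).$$
In particular $\Phi$ maps this disc into itself. Since $\|\Lambda\|\le3/4$, iteration gives, uniformly in $k$,
$$w_k=\sum_{j=0}^k\Lambda^jZ_1+O(|Z_1|G^2)=\sum_{j=0}^k2^{-j}(Z_1+jZ_2\bar Z_1)+O(|Z_1|G^2).$$
This extends to $k=\infty$ by taking the limit. As $\sum_{j\le k}j2^{-j}/\sum_{j\le k}2^{-j}=b_k$, the angle $\psi_k=\arg(\xi_k\bar\xi_0)\in(-\pi,\pi]$ satisfies
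$$\psi_k=b_ky+O(G^2).\tag{15}$$
If $G$ is not small, (15) holds trivially.

*The likelihood.* Put $s=\sqrt n|Z_1|$, $\kappa=2\tau s$ and $M=(1-r^2)^n\bar\xi_0N_r$. In (12), use
$$-\sum_j\log|1-r\zeta_je^{-i\theta}|^2=2n\sum_{m\ge1}\frac{r^m}m\operatorname{Re}(Z_me^{-im\theta})$$
and shift $\theta$ by $\arg\xi_0$. We obtain
$$M=\frac{e^{-\tau^2}}{2\pi}\int_{-\pi}^\pi e^{i\theta+\kappa\cos\theta}\left\{1+\tau^2\operatorname{Re}(Z_2\bar\xi_0^{\,2}e^{-2i\theta})+O(G^2)\right\}d\theta.$$
Since $I_1(\kappa)-I_3(\kappa)=4I_2(\kappa)/\kappa$,
$$\operatorname{Re}M=e^{-\tau^2}I_1(\kappa)+O(e^\kappa G),\qquad\operatorname{Im}M=e^{-\tau^2}\,\frac{\tau y\,I_2(\kappa)}s+O(e^\kappa G^2).$$

*The risk.* By (11), the risk difference equals $\frac12E_0[(1-\cos\psi_k)\operatorname{Re}M-\sin\psi_k\operatorname{Im}M]$. With (15), $n$ times this difference is
$$\frac{e^{-\tau^2}}2E_0\left[ny^2\left\{\frac{b_k^2}2I_1(2\tau s)-\frac{b_k\tau}sI_2(2\tau s)\right\}\right]+O(nE_0[e^\kappa G^3]).$$
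By Hoeffding's inequality, $\sqrt nG$ has sub-Gaussian tails uniformly in $n$. So the remainder is $O(n^{-1/2})$, and the main integrand is uniformly integrable.

The pair $\sqrt n(Z_1,Z_2)$ converges in law to two independent standard complex normal variables. In the limit, $s$ has density $2se^{-s^2}$, and $\sqrt ny$ is an independent $N(0,1/2)$ variable. The required limit is therefore
$$e^{-\tau^2}\left\{\frac{b_k^2}8\int_0^\infty I_1(2\tau s)\,2se^{-s^2}ds-\frac{b_k\tau}2\int_0^\infty I_2(2\tau s)\,e^{-s^2}ds\right\}.$$
Integration by parts turns the first integral into $\tau\int_0^\infty(I_0+I_2)(2\tau s)\,e^{-s^2}ds$. Now apply
$$\int_0^\infty I_\nu(2\tau s)\,e^{-s^2}ds=\tfrac12\sqrt\pi\,e^xI_{\nu/2}(x),\qquad x=\tau^2/2,$$
(Gradshteyn and Ryzhik 2007, 6.618). The limit becomes
$$\frac{\sqrt\pi}{16}\,\tau e^{-x}\left[b_k^2\{I_0(x)+I_1(x)\}-4b_kI_1(x)\right]=A\,b_k(b_k-2\beta).\qquad\square$$
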